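# Learning Curves Beyond Universality for Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized empirical risk minimization for linear models when the number of samples is proportional to the dimension. Exact results in this regime have relied on Gaussian data, on data that can be reduced to a Gaussian model, or on other special structure. In 2002, Malzahn and Opper used a variational replica calculation to propose equations for the learning curve of an arbitrary data distribution. We prove that these equations are asymptotically exact for every subgaussian feature distribution, with arbitrary dependence among the features and between features and labels. The result covers smooth convex losses and a class of strongly convex regularizers, with error $O(n^{-1/4})$. We assume neither a central limit theorem for projections of the data nor concentration of its quadratic forms. As a consequence, every such classification problem is equivalent to one on a Gaussian mixture whose number of components depends on the accuracy but not on the dimension.

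## 1 Introduction

A basic goal of learning theory is to predict the test error of a trained model from the distribution of its data. Consider a linear model trained on i.i.d. samples $(x_i,y_i)\sim P$, with $x_i\in\mathbb R^d$:
$$
\hat w=\arg\min_w \mathcal F(w),\qquad \mathcal F(w)=\frac1n\sum_{i=1}^n\ell(x_i^Tw,y_i)+f(w).\tag{1}
$$
When $d$ is comparable to $n$, the usual approach is to solve the Gaussian case and then prove a universality theorem. This works only if a few moments of $P$ determine the answer, which is false in general.

Malzahn and Opper [14, 15] proposed a theory intended for all distributions. In it, the prediction at a test point $x$ is Gaussian over the draw of the training set. Its mean, its variance and its response to a new sample are three *functions of $x$*, which solve self-consistent equations. The derivation combines the replica method with a variational approximation. To our knowledge, it has remained open whether these equations are exact outside special models. We show that they are.

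Our starting point is the argument of Ghane, Akhtiamov and Hassibi [9]. They exchange the rows of the data matrix one at a time. A row $x$ affects the optimal value only through $x^Tu$ and $x^TH^{-1}x$, where $u$ and $H$ are the minimizer and Hessian without that row. They then perturb the objective to pass from optimal values to solutions. For the square loss, if $x^TH^{-1}x$ concentrates over $x$, the row can be replaced by a Gaussian one.

We replace the row by a different object: a deterministic convex function, which retains the non-Gaussian features of $P$, plus a random linear term. The error of this exchange is *quadratic* in the deviation from the Malzahn–Opper equations. Perturbing the objective measures the same deviation to *first* order. Together, these two facts keep the deviation small throughout the exchange.

### 1.1 Related Works

Exact asymptotics are known for correlated Gaussian designs [5, 11] and for Gaussian mixtures [12]. Universality for linear measurements and least squares was studied in [18, 1, 9]. The hypotheses of [9] include concentration of quadratic forms within each of finitely many given classes. For general losses, Hu and Lu [10] treat random features. Montanari and Saeed [16] and Dandi et al. [7] assume subgaussianity together with asymptotic normality of one-dimensional projections. Seddik et al. [19] compare Gram matrices of Lipschitz-concentrated data with those of Gaussian mixtures.

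Several models in which universality fails have been analyzed. They include elliptical designs [8, 3], linear factor mixtures [13] and random features in a quadratic scaling [21]. Closest to our result, Yaakoubi et al. [22] describe the test score as a non-Gaussian projection plus independent Gaussian noise of constant variance. They assume concentration of the data and use a heuristic extension of the Gaussian min-max theorem. In our setting the variance depends on the test point.

The row exchange and the perturbed objective come from [18, 9]. The one-row expansion for a general loss is in the spirit of [8]. Interpolations whose remainder is a product of two deviations are familiar from spin glass theory and Bayesian inference [20, 4].

### 1.2 Outline of the Paper

Section 2 states the equations and our contributions. Section 3 gives the main result, and Section 4 applies it to regression and classification. Section 5 concludes. All proofs are in the appendices.

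## 2 Problem Formulation

### 2.1 Notations and definitions

We write $\|\cdot\|$ for Euclidean and operator norms, and $X$ for the matrix with rows $x_i^T$. Throughout, $z=(x,y)\sim P$ is a test point and $Z\sim\mathcal N(0,1)$, both independent of everything else. For functions of $z$, $\|\cdot\|_{P,p}$ is the $L^p(P)$ norm.

Constants $C$ and $C_p$ depend only on the constants in the hypotheses. For a random variable $U$, both $U\lesssim t$ and $U=O(t)$ mean that $\|U\|_{L^p}\le C_pt$ for every $p<\infty$. By Hölder's inequality, such bounds can be multiplied.

**Definition 1.** For $\varphi\in C^4(\mathbb R^d)$, let
$$[\varphi]=\|\nabla\varphi(0)\|+\sum_{r=2}^4\sup_w\|\nabla^r\varphi(w)\|.$$
We call $h(s,z)$, with $s\in\mathbb R$, a *regular score function* if it is $C^4$ in $s$ and
$$|h(0,z)|+|\partial_sh(0,z)|+\sum_{r=2}^4\sup_s|\partial_s^rh(s,z)|\lesssim1.$$

The Moreau envelope of the loss and its derivative are
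$$M(s,q,y)=\min_t\Big\{\ell(t,y)+\frac{(t-s)^2}{2q}\Big\},\qquad \psi=\partial_sM,$$
with $M(s,0,y)=\ell(s,y)$. Primes on $\ell$ refer to its first argument.

### 2.2 The Setting

The unknown is a triple $\omega=(A,B,c)$, where $A,B\succeq0$ are $d\times d$ matrices and $c\in\mathbb R^d$. Put $\|\omega\|=\|A\|+\|B\|+\|c\|$. The triple defines a problem that contains no data:
$$
\tilde w=\arg\min_w\Big\{\tfrac12w^TAw+(c+g)^Tw+f(w)\Big\},\qquad g\sim\mathcal N(0,B/n).\tag{2}
$$
Let
$$\tilde H=A+\nabla^2f(\tilde w),\qquad m=\mathbb E\tilde w,\qquad G=\mathbb E\tilde H^{-1},\qquad V=n\operatorname{Cov}(\tilde w).$$
At a test point, define
$$q(x)=\frac{x^TGx}{n},\qquad \sigma^2(x)=\frac{x^TVx}{n},\qquad S=x^Tm+\sigma(x)Z.$$
Write $\Psi$ and $\Psi'$ for $\psi$ and $\partial_s\psi$ evaluated at $(S,q(x),y)$. The self-consistent equations are
$$
A=\mathbb E[\Psi'xx^T],\qquad B=\mathbb E[\Psi^2xx^T],\qquad Am+c=\mathbb E[\Psi x].\tag{3}
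$$
For a ridge penalty, these are the Malzahn–Opper equations at zero temperature, written in weight space.

**Definition 2.** We call $\omega$ an *$\eta$-solution* if each equation in (3) holds up to an error of norm at most $\eta$.

### 2.3 Our Contributions

**Learning curves from moment bounds alone.** We prove that (3) determines the optimal value of (1), the smooth statistics of $\hat w$ and the test error. The labels may depend on the features in any way.

**A Gaussian law at each test point.** We identify the law of $x^T\hat w$ conditionally on $x$. Averaging over $x$ generally gives a non-Gaussian law.

**Equivalence with a finite Gaussian mixture.** Earlier mixture universality theorems assume a suitable decomposition of the data into classes. We prove that one always exists, with a size independent of $d$, and we construct it from three scalar features.

## 3 Main Result

**Assumptions 1.** There are positive constants $\lambda$, $K$ and $(K_p)_{p\ge1}$ such that $n/K\le d\le Kn$ and the following hold.

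1. For all $p$ and $\xi\in\mathbb R^d$, we have $\|\xi^Tx\|_{L^p}\le K_p\|\xi\|$ and $\big\|\,\|X\|\,\big\|_{L^p}\le K_p\sqrt n$.
2. The loss is $C^5$ in its first argument, $0\le\ell''\le K$, and $(1+|\ell'|)\,|\ell^{(r)}|\le K$ for $r=3,4,5$. The $L^p$ norms of $\ell(0,y)$ and $\ell'(0,y)$ are at most $K_p$.
3. The regularizer is $f(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{j=1}^df_j(\sqrt n\,w_j)$. Each $f_j$ is convex and $C^4$, with $|f_j^{(r)}|\le K$ for $r=2,3,4$, and $\|\nabla f(0)\|\le K$.

We call $x$ *subgaussian* if $\|\xi^Tx\|_{L^p}\le K\sqrt p\,\|\xi\|$ for all $p$ and $\xi$. Part 1 then holds by the standard net argument. Part 2 allows the square and logistic losses. Part 3 includes $\frac\lambda2\|w-w_0\|^2$ for a pretrained vector $w_0$ of bounded norm.

**Theorem 1.** *Under Assumptions 1, the equations (3) have a solution, and every solution satisfies $\|\omega\|\le C$.*

**Theorem 2.** *Suppose that Assumptions 1 hold. Let $\omega$ be an $\eta$-solution with $\|\omega\|\le C$, and put $\varepsilon=(\eta+n^{-1/2})^{1/2}$. Then:*

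1. *(Optimal value)*
$$\big\|\min\mathcal F-\mathbb E\,\ell(S-q(x)\Psi,y)-\mathbb Ef(\tilde w)\big\|_{L^2}\le C\varepsilon.$$
2. *(Solution) For every $\varphi\in C^4(\mathbb R^d)$,*
$$\|\varphi(\hat w)-\mathbb E\varphi(\tilde w)\|_{L^2}\le C[\varphi]\,\varepsilon.$$
3. *(Test error) For every regular score function $h$,*
$$\big\|\mathbb E_zh(x^T\hat w,z)-\mathbb Eh(S,z)\big\|_{L^2}\le C\varepsilon.$$
4. *(Law at a test point) For every regular score function $h$,*
$$\big\|\mathbb E[h(x^T\hat w,z)\mid z]-\mathbb E_Zh(S,z)\big\|_{P,4}\le C\varepsilon.$$

**Remark 1.** For an exact solution, $\varepsilon=n^{-1/4}$. We do not need uniqueness in (3), since the theorem shows that all solutions give the same predictions up to this error.

**Remark 2.** Some hypothesis on the features is necessary. Let $n=d$, let $x$ be uniform on $\{\sqrt d\,e_j\}_{j\le d}$, and let $y$ be an independent sign. Ridge regression predicts exactly $0$ with probability at least $(1-1/d)^d\to1/e$. However, (3) predicts a nondegenerate Gaussian score. In particular, we make no claim about resampling from a fixed dataset of size $O(n)$, which was also considered in [15].

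## 4 Applications

### 4.1 Regression

For the square loss and a ridge penalty, the equations become explicit.

**Corollary 1.** *Let $\ell(s,y)=\frac12(s-y)^2$ and $f(w)=\frac\lambda2\|w-w_0\|^2$. Under Assumptions 1, the equations (3) are equivalent to*
$$
G^{-1}=\lambda I+\mathbb E\frac{xx^T}{1+q(x)},\qquad m=G\Big(\lambda w_0+\mathbb E\frac{yx}{1+q(x)}\Big),
$$
$$
V=G\;\mathbb E\Big[\frac{(x^Tm-y)^2+\sigma^2(x)}{(1+q(x))^2}\,xx^T\Big]\,G.
$$
*The test error $\mathbb E_z(x^T\hat w-y)^2$ is within $Cn^{-1/4}$ in $L^2$ of $\mathbb E[(x^Tm-y)^2+\sigma^2(x)]$.*

Thus $m$ solves a population regression in which each point has weight $1/(1+q(x))$. When $q(x)$ does not concentrate, moments beyond the second matter even for the square loss.

### 4.2 Classification

Now let $y\in\{-1,1\}$, with $|\ell(0,y)|+|\ell'(0,y)|\le K$. Write $e(w)=\mathbb P_z(y\,x^Tw\le0)$ for the classification error.

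**Corollary 2.** *Under Assumptions 1, for every solution of (3) and every $t\in(0,1]$,*
$$\|e(\hat w)-\mathbb P(yS\le0)\|_{L^2}\le\mathbb P(|S|\le t)+Ct^{-4}n^{-1/4}.$$

Consider a finite partition of $\mathbb R^d\times\{-1,1\}$ in which each cell has a single label. Its *matching mixture* $P'$ replaces the conditional law of $x$ in each cell by the Gaussian with the same mean and covariance. The masses and labels of the cells are unchanged.

Approximating a distribution by Gaussians can require exponentially many components. For the purpose of learning, a bounded number suffices.

**Theorem 3.** *Suppose that Assumptions 1 hold and $x$ is subgaussian. Let $\zeta\in(0,1)$ and $n\ge n_0$, where $n_0$ depends only on $\zeta$ and the constants in the hypotheses. There is a partition into at most $C\zeta^{-8}$ cells with the following property.*

*Let $\mathcal F'$ and $\hat w'$ be the objective and minimizer obtained from $n$ samples of its matching mixture $P'$. For every $\varphi$ with $[\varphi]\le1$, and every $h(s,y)$ that is a regular score function for each fixed label, the quantities*
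$$\min\mathcal F-\min\mathcal F',\qquad \varphi(\hat w)-\varphi(\hat w'),\qquad \mathbb E_{z\sim P}\,h(x^T\hat w,y)-\mathbb E_{z\sim P'}\,h(x^T\hat w',y)$$
*have $L^2$ norm at most $C\zeta$.*

**Remark 3.** The cells group points by their label and by the three numbers $x^Tm$, $q(x)$ and $\sigma^2(x)$. The partition therefore depends on $P$, $\ell$, $f$ and $n$, but not on the test functions.

## 5 Conclusion and future work

We proved that the Malzahn–Opper equations give the exact learning curves of smooth, strongly convex linear models for arbitrary subgaussian data. Our argument does not cover vanishing regularization, nonsmooth losses, or features with only finitely many moments. We also do not expect the exponents in $n^{-1/4}$ and $\zeta^{-8}$ to be optimal.

## A Proof of Theorem 1

Let $A',B',b'$ be the three right-hand sides of (3). The map
$$\mathcal R(\omega)=(A',B',b'-A'm)$$
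is a continuous self-map of the closed convex cone of triples, and its fixed points are the solutions of (3). By Schaefer's fixed point theorem, it suffices to bound all solutions of $\omega=t\mathcal R(\omega)$ with $t\in[0,1]$.

At such a point, the optimality condition for (2) reads
$$\nabla f(\tilde w)=-A(\tilde w-m)-tb'-g.$$
Since $\partial\tilde w/\partial g=-\tilde H^{-1}$, Gaussian integration by parts gives
$$\mathbb E[g^T\tilde w]=-\operatorname{tr}(BG)/n.\tag{4}$$
It also gives $\mathbb E_Z[\Psi\sigma Z]=\sigma^2\mathbb E_Z\Psi'$. Hence
$$\mathbb E[\tilde w^T\nabla f(\tilde w)]=-t\,\mathbb E[\sigma^2\Psi'+\Psi\,x^Tm-q\Psi^2]=-t\,\mathbb E[\Psi\,(S-q\Psi)].$$

Put $U=S-q\Psi$. Then $\Psi=\ell'(U,y)$ and $|U|\le|S|+q|\ell'(0,y)|$. By convexity, $\Psi U\ge\ell'(0,y)U$.

Let $r^2=\mathbb E\|\tilde w\|^2=\|m\|^2+\operatorname{tr}V/n$. Since $G\preceq I/\lambda$, we have $q\lesssim1$. Expanding $V$ in its eigenbasis and using Assumptions 1 gives $S\lesssim r$. Therefore
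$$\lambda r^2-Kr\le\mathbb E[\tilde w^T\nabla f(\tilde w)]\le C(1+r),$$
so $r\le C$. Finally, $0\le\Psi'\le K$ and $|\Psi|\le|\ell'(S,y)|\lesssim1$ by Lemma 1(a). This bounds $A'$, $B'$ and $b'$, and hence $\|\omega\|\le C$. ∎

## B Proof of Theorem 2

The lemmata used here are proved in Appendix C. All left-hand sides in the theorem are bounded, so we may assume that $\varepsilon$ is below a small constant.

### B.1 The interpolation

Define
$$L(w)=\mathbb E_zM(x^Tw,q(x),y),\qquad \chi(s,z)=\psi(s,q(x),y)^2,\qquad \alpha(z)=\mathbb E_Z\chi(S,z).$$
The function $L$ is convex, and $[L]\le C$ by Lemma 1. With independent $g_i\sim\mathcal N(0,B)$, put
$$F_k(w)=f(w)+\frac1n\sum_{i=1}^k\ell(x_i^Tw,y_i)+\frac1n\sum_{i=k+1}^n\big(L(w)+g_i^Tw\big).$$
Thus $F_n=\mathcal F$ and $F_0(w)=f(w)+L(w)+g^Tw$, with $g$ as in (2).

Let $\rho\le\rho_0=\min(1,\lambda/2)$. A *perturbation of size $\rho$* adds one of the following terms:

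- **Type I:** a deterministic function $\varphi$ with $[\varphi]\le\rho$.
- **Type II:** $\frac1n\sum_{i=1}^n(g_i')^Tw$, with independent $g_i'\sim\mathcal N(0,\mathbb E[\theta(z)xx^T])$, where $\theta\ge0$ and $\|\theta\|_{P,4/3}\le\rho$.

A *row* is one of the independent random summands $\frac1n\ell(x_i^Tw,y_i)$, $\frac1ng_i^Tw$ or $\frac1n(g_i')^Tw$. A *hybrid* is some $F_k$, possibly perturbed, with a fixed set of rows and copies of $L/n$ deleted.

For a hybrid $F$, let $u$ be its minimizer and $H=\nabla^2F(u)$. Write $\mathbb E_F$ for the expectation over its rows, and set
$$\hat q_F(x)=\frac{x^TH^{-1}x}{n},\qquad q_F=\mathbb E_F\hat q_F,\qquad \alpha_F(z)=\mathbb E_F\chi(x^Tu,z).$$
The deviation of $F$ from the prediction is
$$\Delta(F)=\|\alpha_F-\alpha\|_{P,4}+\|q_F-q\|_{P,4}.$$
We always have $\Delta(F)\le C$. Write $\Delta_k=\Delta(F_k)$, and let $u_k$ be the minimizer of $F_k$.

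### B.2 The error of one exchange is quadratic

Let $F_k'$ denote $F_k$ with a fixed perturbation of size $\rho\ge0$. We claim that
$$
n\big(\mathbb E\min F_k'-\mathbb E\min F_{k-1}'\big)=\tfrac12\mathbb E[\alpha q]+O(\Delta_k^2+\rho^2+\varepsilon^2).\tag{5}
$$

Let $F$ be $F_k'$ without its $k$-th data row. We obtain $F_{k-1}'$ from $F$ by adding $\frac1ng_k^Tw$ and then $\frac1nL$. By Lemma 2(a) and strong convexity, the second addition changes the minimum by $\frac1nL(u)+O(n^{-3/2})$. The Moreau envelope of $t\mapsto t$ is $s-q/2$. Lemma 2(b) therefore shows that the left side of (5) equals
$$\mathbb E\big[M(x^Tu,\hat q_F(x),y)-M(x^Tu,q(x),y)\big]+\frac1{2n}\mathbb E\operatorname{tr}(BH^{-1})+O(n^{-1/2}).$$

Since $\|B-\mathbb E[\alpha xx^T]\|\le\eta$, the trace term is $\frac12\mathbb E[\alpha q_F]+O(\eta)$. By Lemmas 1(a) and 3, replacing $\hat q_F$ by $q_F$ in the first term costs $O(n^{-1/2})$.

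Now expand $M$ in its second argument, using $\partial_qM=-\psi^2/2$ and $0\le\partial_q^2M\le K\ell'(s,y)^2$. The whole expression becomes
$$\tfrac12\mathbb E[\alpha q]-\tfrac12\mathbb E\big[(\alpha_F-\alpha)(q_F-q)\big]+O\big(\|q_F-q\|_{P,4}^2+\varepsilon^2\big).$$
Lemmas 2 and 4 give $\Delta(F)\le\Delta_k+C\rho+Cn^{-1/2}$, which proves (5).

### B.3 The deviation stays small

Let $\tau\in(0,1]$ be a constant to be chosen. Fix $j$, and let $\Delta_*$ be the maximum of $\Delta_k$ over $j\le k\le\min(j+\tau n,n)$. For $k$ in this range, sum (5) with and without the perturbation and subtract:
$$
\big|(\mathbb E\min F_k'-\mathbb E\min F_k)-(\mathbb E\min F_j'-\mathbb E\min F_j)\big|\le C(\tau\Delta_*^2+\rho^2+\varepsilon^2).\tag{6}
$$

Let $\|\theta\|_{P,4/3}=1$. By Lemma 1, a small constant multiple of $\rho\,\mathbb E_z[\theta(z)\chi(x^Tw,z)]$ is a Type I perturbation of size $\rho$. Lemma 4 and (6) give
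$$\rho\,\big|\mathbb E[\theta(\alpha_{F_k}-\alpha_{F_j})]\big|\le C(\tau\Delta_*^2+\rho^2+\varepsilon^2).$$
Type II perturbations, built from the positive and negative parts of $\rho\theta$, give the same bound for $q_{F_k}-q_{F_j}$. Taking the supremum over $\theta$ and $k$, we obtain
$$\Delta_*\le\Delta_j+C_1\Big(\rho+\frac{\tau\Delta_*^2+\varepsilon^2}{\rho}\Big),$$
where $C_1$ does not depend on $\tau$.

Choose $\rho=\sqrt\tau\,\Delta_*+\varepsilon$. Since $\Delta_*\le C$, a small enough constant $\tau$ ensures both $\rho\le\rho_0$ and $2C_1\sqrt\tau\le\frac12$. Then
$$\Delta_*\le2\Delta_j+4C_1\varepsilon.$$
Lemma 6 gives $\Delta_0\le C\varepsilon$. A bounded number of such ranges covers $\{0,\dots,n\}$, so
$$\max_k\Delta_k\le C\varepsilon.\tag{7}$$

### B.4 Conclusion of the proof

**Part 1.** Sum (5) with $\rho=0$, and use (7) and Lemma 6:
$$\mathbb E\min\mathcal F=\mathbb EM(S,q,y)-\tfrac12\mathbb E[\alpha q]+\mathbb Ef(\tilde w)+O(\varepsilon).$$
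We have $M(S,q,y)-\frac12q\Psi^2=\ell(S-q\Psi,y)$, and Lemma 3 bounds the variance of $\min\mathcal F$.

**Part 2.** Let $[\varphi]\le1$ and use the Type I perturbation $\varepsilon\varphi$. Apply (6) with $j=0$, $k=n$ and $\tau=1$. Together with (7) and Lemma 4, this gives
$$\varepsilon\,|\mathbb E\varphi(\hat w)-\mathbb E\varphi(u_0)|\le C\varepsilon^2.$$
Lemma 6 allows us to replace $u_0$ by $\tilde w$, and Lemma 3 bounds the variance of $\varphi(\hat w)$.

**Parts 3 and 4.** Apply Part 2 to $\varphi(w)=\mathbb E_z[\theta(z)h(x^Tw,z)]$, using Lemma 1(b), and then apply Lemma 5. The choice $\theta=1$ gives Part 3. Taking expectations and then the supremum over $\|\theta\|_{P,4/3}\le1$ gives Part 4. ∎

## C Lemmata for the proof of Theorem 2

**Lemma 1.**

*(a) We have $\partial_qM=-\psi^2/2$, $\partial_q\psi=-\psi\,\partial_s\psi$, $|\psi|\le|\ell'(s,y)|$, $0\le\partial_s\psi\le K$ and $|\partial_s^2\psi|\le K$. Moreover, $(1+|\psi|)|\partial_s^r\psi|\le C(1+q)^2$ for $r=2,3,4$.*

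*(b) If $h$ is a regular score function, then $\varphi(w)=\mathbb E_z[\theta(z)h(x^Tw,z)]$ satisfies $[\varphi]\le C\|\theta\|_{P,4/3}$.*

*(c) Both $M(s,q(x),y)$ and $\chi(s,z)$ are regular score functions.*

*Proof.* The minimizer $t$ in the definition of $M$ satisfies $t+q\ell'(t,y)=s$, and $\psi=\ell'(t,y)$. Implicit differentiation gives the two identities, together with
$$\partial_s\psi=\frac{\ell''}{1+q\ell''},\qquad \partial_s^2\psi=\frac{\ell'''}{(1+q\ell'')^3},$$
where the derivatives of $\ell$ are evaluated at $t$. In particular, $\psi^2$ decreases in $q$, so $|\psi|\le|\ell'(s,y)|$. In the next two derivatives, every term contains a factor $\ell^{(r)}(t,y)$ with $r\ge3$ and at most two factors of $q$. This proves (a).

Part (b) is Hölder's inequality combined with the moment bounds on $\xi^Tx$. Part (c) follows from (a) and $q(x)\lesssim1$. ∎

The next lemmata use a norm that records how spread out a vector is. Fix a hybrid $F$. It satisfies $\nabla^2F\succeq\frac\lambda2I$ and $\|u\|\le2\|\nabla F(0)\|/\lambda\lesssim1$.

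Let $D$ be the matrix whose rows are the $x_i^T$ present in $F$ and the vectors $\sqrt n\,e_j^T$. Put
$$\Lambda=1+\|D\|/\sqrt n\lesssim1,\qquad \|v\|_*=\|v\|+n^{-1/4}\|Dv\|_{\ell_4}.$$
Note that $\|v\|_*\le\Lambda n^{1/4}\|v\|$.

We can write $F(w)=\frac1n\sum_ih_i((Dw)_i)+R(w)$, where the derivatives of orders 2 to 4 of each $h_i$ and of $R$ are bounded. By Hölder's inequality, at every point,
$$
|\nabla^3F[v_1,v_2,v_3]|\le C\Lambda\|v_1\|_*\|v_2\|_*\|v_3\|,\qquad |\nabla^4F[v_1,\dots,v_4]|\le C\prod_{i=1}^4\|v_i\|_*.\tag{8}
$$

Say that a random vector $a$ has *scale* $\kappa$ if $\xi^Ta\lesssim\kappa\|\xi\|$ for all fixed $\xi$. The vectors $x_i$ and $g_i$ have scale $1$, and the $g_i'$ have scale $\sqrt\rho$. Suppose that $\|N\|\le2/\lambda$ and that $a$ is independent of $(N,D)$. Bounding each coordinate of $Na$ and $DNa$ gives
$$
\big(\mathbb E_a\|Na\|_*^p\big)^{1/p}\le C_p\Lambda\kappa\sqrt n.\tag{9}
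$$

**Lemma 2 (one row).** *Let $F$ and $F^+=F+\frac1nh(a^Tw)$ be hybrids that differ by one row, where $a$ has scale $\kappa\le1$. Let $M_h$ be the Moreau envelope of $h$, let $u^+$ minimize $F^+$, and put*
$$\delta=u^+-u,\qquad \delta_0=-\frac1n\,\partial_sM_h\big(a^Tu,\hat q_F(a)\big)\,H^{-1}a.$$
*Then:*

*(a) $\|\delta-\delta_0\|\lesssim\kappa^2/n$ and $\|\delta\|_*\lesssim\kappa n^{-1/2}$.*

*(b) $n(\min F^+-\min F)=M_h(a^Tu,\hat q_F(a))+O(n^{-1/2})$.*

*(c) $\hat q_{F^+}(x)-\hat q_F(x)=b^T\delta_0+O(\kappa^2/n)$, where $b$ depends only on $(F,x)$ and $\|b\|\lesssim1$.*

*(d) $\chi(x^Tu^+,z)-\chi(x^Tu,z)=\partial_s\chi(x^Tu,z)\,x^T\delta_0+O(\kappa^2/n)$.*

*In particular, $|\Delta(F^+)-\Delta(F)|\le Cn^{-1/2}$.*

*Proof.* The vector $\delta_0$ minimizes
$$v\mapsto\tfrac12v^THv+\tfrac1nh(a^Tu+a^Tv),$$
and the minimum is $\frac1nM_h(a^Tu,\hat q_F(a))$. Since $|\partial_sM_h|\le|h'(a^Tu)|\lesssim1$, (9) gives $\|\delta_0\|_*\lesssim\kappa n^{-1/2}$. By (8),
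$$\|\nabla F^+(u+\delta_0)\|=\|\nabla F(u+\delta_0)-H\delta_0\|\le C\Lambda\|\delta_0\|_*^2\lesssim\kappa^2/n.$$
Strong convexity gives $\|\delta-\delta_0\|\lesssim\kappa^2/n$. Hence $\|\delta-\delta_0\|_*\lesssim\kappa^2n^{-3/4}$, which proves (a).

Strong convexity also gives $F^+(u+\delta_0)-\min F^+\lesssim n^{-2}$. By (8), the cubic Taylor remainder of $F$ at $u+\delta_0$ is $O(n^{-3/2})$. This proves (b).

For (c), put $H_1=\nabla^2F(u^+)$, $W=H_1-H$ and $v=H^{-1}x/\sqrt n$. By (9), $\|v\|_*\lesssim1$. The resolvent identity gives
$$x^TH_1^{-1}x/n-\hat q_F(x)=-v^TWv+(Wv)^TH_1^{-1}(Wv).$$
By (8) and (a),
$$\|Wv\|\lesssim\kappa n^{-1/2},\qquad v^TWv=\nabla^3F(u)[v,v,\delta_0]+O(\kappa^2/n).$$
Take $b=-\nabla^3F(u)[v,v,\cdot\,]$, which has norm $O(1)$ by (8).

It remains to include the Hessian of the new row. By Sherman–Morrison, this changes $x^TH_1^{-1}x/n$ by at most $K(a^TH_1^{-1}x)^2/n^2$. This is $O(\kappa^2/n)$, because $x$ is independent of $(a,H_1)$.

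Part (d) follows from Taylor's formula, (a), and the independence of $x$ and $(\delta,\delta_0)$. ∎

**Lemma 3 (concentration over the training set).** *For every hybrid $F$,*
$$\mathbb E(\hat q_F(x)-q_F(x))^2\le\frac Cn,\qquad \operatorname{Var}(\min F)\le\frac Cn,\qquad \operatorname{Var}\varphi(u)\le\frac{C[\varphi]^2}{n}.$$

*Proof.* Delete one row and apply Lemma 2 to put it back. If a vector $b$ is independent of that row jointly with $H$, and $\|b\|\lesssim1$, then $b^TH^{-1}a\lesssim1$. Hence $b^T\delta_0\lesssim1/n$.

Apply this to the vector in Lemma 2(c), and to $\nabla\varphi/[\varphi]$ at the minimizer without the row. Together with Lemma 2(a) and (b), it shows that each row changes $\hat q_F(x)$, $\min F$ and $\varphi(u)/[\varphi]$ by $O(1/n)$. There are at most $2n$ rows. The Efron–Stein inequality, applied conditionally on $x$, finishes the proof. ∎

**Lemma 4 (perturbations).** *Let $F'$ be $F=F_k$ with a perturbation of size $\rho$. Then $\Delta(F')\le\Delta(F)+C\rho$, and*
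$$
\mathbb E\min F'-\mathbb E\min F=\begin{cases}\mathbb E\varphi(u)+O(\rho^2)&\text{for Type I},\\[2pt] -\frac12\mathbb E[\theta q_F]+O(\rho^2+n^{-1/2})&\text{for Type II}.\end{cases}
$$

*Proof.* Let $w,w'$ be independent of $z$. Lemma 1, the resolvent identity, (8) and (9) give
$$
\begin{aligned}
&\|\chi(x^Tw,z)-\chi(x^Tw',z)\|_{P,4}+\frac1n\big\|x^T\big(\nabla^2F(w)^{-1}-\nabla^2F(w')^{-1}\big)x\big\|_{P,4}\\
&\qquad\le C\big(\Lambda^3+\|w\|+\|w'\|\big)\|w-w'\|.
\end{aligned}\tag{10}
$$

For Type I, strong convexity shows that the minimizer moves by $O(\rho)$ and that the minimum changes by $\varphi(u)+O(\rho^2)$. The bound on $\Delta$ follows from (10) and $\|\nabla^2\varphi\|\le\rho$.

For Type II, add the $n$ rows one at a time. Each has $\kappa^2=\rho$, and $\delta_0=-H^{-1}a/n$ has conditional mean zero. By Lemma 2(c) and (d), each addition changes $q_F$ and $\alpha_F$ by at most $C\rho/n$ in $L^4(P)$. This gives the bound on $\Delta$.

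By Lemma 2(b), adding such a row to the current hybrid $F''$ changes the expected minimum by
$$-\frac1{2n}\mathbb E[\theta q_{F''}]+O(n^{-3/2}).$$
Since $\|q_{F''}-q_F\|_{P,4}\le C\rho$, summing over the rows proves the claim. ∎

It remains to analyze $F_0$. The map $g\mapsto\tilde w$ is $\lambda^{-1}$-Lipschitz, and $\|\tilde w\|\lesssim1$. For any smooth vector-valued $\Gamma$, the Gaussian Poincaré inequality gives
$$
\mathbb E\|\Gamma(\tilde w)-\mathbb E\Gamma(\tilde w)\|^2\le\frac Cn\,\mathbb E\|\nabla\Gamma(\tilde w)\|_F^2.\tag{11}
$$
In particular, $\|V\|\le C$.

**Lemma 5.** *If $\sup_s|\partial_s^2h(s,z)|\lesssim1$, then $\mathbb E_gh(x^T\tilde w,z)-\mathbb E_Zh(S,z)\lesssim n^{-1/4}$.*

*Proof.* We use the second-order Poincaré inequality of [6], in the form for smooth test functions [17, Chapters 5 and 6]. Let $U$ be a $C^2$ function of a standard Gaussian vector, and let $U_0$ be Gaussian with the same mean and variance. Then
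$$|\mathbb Eh(U)-\mathbb Eh(U_0)|\le C\|h''\|_\infty\,(\mathbb E\|\nabla U\|^4)^{1/4}\,(\mathbb E\|\nabla^2U\|^4)^{1/4}.$$

Fix $z$, write $g=(B/n)^{1/2}\xi$ with $\xi$ standard Gaussian, and take $U=x^T\tilde w$. Its mean is $x^Tm$ and its variance is $\sigma^2(x)$. Differentiating the optimality condition gives $\|\nabla U\|\le C\|x\|/\sqrt n$ and
$$\nabla^2U=-\frac1nB^{1/2}\tilde H^{-1}\,\nabla^3f(\tilde w)[\tilde H^{-1}x]\,\tilde H^{-1}B^{1/2}.$$
The matrix $\nabla^3f[v]$ is diagonal, with entries $\sqrt n\,f_j'''v_j$. Thus
$$\|\nabla^2U\|\le Cn^{-1/2}\|\tilde H^{-1}x\|_{\ell_4}.$$
Since $x$ is independent of $\tilde H$, we have $\|\tilde H^{-1}x\|_{\ell_4}\lesssim n^{1/4}$, and the claim follows. ∎

**Lemma 6 (start of the interpolation).** *Couple $F_0$ and $\tilde w$ through the same $g$. Then $\mathbb E\|u_0-\tilde w\|^2\le C\varepsilon^2$, $\Delta_0\le C\varepsilon$, and*
$$\mathbb E\min F_0=\mathbb EM(S,q,y)-\mathbb E[\alpha q]+\mathbb Ef(\tilde w)+O(\varepsilon).$$

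*Proof.* Apply Lemma 5 to $\psi$ and $\partial_s\psi$. Since $\omega$ is an $\eta$-solution,
$$
\|\mathbb E\nabla L(\tilde w)-Am-c\|+\|\mathbb E\nabla^2L(\tilde w)-A\|\le C\varepsilon.\tag{12}
$$
Let $x'$ be an independent copy of $x$. Since $|\partial_s^2\psi|\le K$, for every $w$ we have
$$\|\nabla^3L(w)\|_F^2\le K^2\,\mathbb E|x^Tx'|^3\le Cn^{3/2}.$$
Apply (11) to $\Gamma=\nabla^2L$, viewed as a vector, and use (12):
$$
\frac1n\mathbb E\|\nabla^2L(\tilde w)-A\|_F^2\le C\varepsilon^2.\tag{13}
$$

Next apply (11) to $\Gamma(w)=\nabla L(w)-Aw-c$. The optimality condition for (2) shows that $\Gamma(\tilde w)=\nabla F_0(\tilde w)$. By (12) and (13),
$$\mathbb E\|\nabla F_0(\tilde w)\|^2\le C\varepsilon^2.$$
Strong convexity gives the first claim, and also $\mathbb E\min F_0=\mathbb EF_0(\tilde w)+O(\varepsilon^2)$. The formula for the minimum now follows from Lemma 5 applied to $M$, from (4), and from $\operatorname{tr}(BG)/n=\mathbb E[\alpha q]+O(\eta)$.

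By (10), replacing $u_0$ with $\tilde w$ in $\Delta_0$ costs at most $C\varepsilon$. Lemma 5 applied to $\chi$ then bounds the term involving $\alpha$.

For the other term, put $N=\nabla^2F_0(\tilde w)^{-1}-\tilde H^{-1}$. Expanding $N$ in its eigenbasis gives
$$\frac1n\|x^TNx\|_{P,4}\le\frac{C\sqrt d}{n}\|N\|_F\le\frac C{\sqrt n}\|\nabla^2L(\tilde w)-A\|_F.$$
By (13), the expectation of the right side is at most $C\varepsilon$. ∎

## D Proofs for Section 4

### D.1 Proof of Corollaries 1 and 2

For Corollary 1, we have $\psi=(s-y)/(1+q)$ and $\tilde w=G(\lambda w_0-c-g)$, with $G=(A+\lambda I)^{-1}$. Thus $V=GBG$, and substituting in (3) gives the stated equations. Now apply Part 3 of Theorem 2 with $h=(s-y)^2$.

For Corollary 2, choose smooth functions
$$0\le h_-\le\mathbf 1\{ys\le0\}\le h_+\le1$$
that agree for $|s|>t$ and whose first four derivatives are at most $Ct^{-4}$. Apply Part 3 of Theorem 2 to $t^4h_\pm$. ∎

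### D.2 Proof of Theorem 3

Let $\omega$ solve (3) for $P$, and put $\eta=\zeta^2$. We show that $\omega$ is also a $C\eta$-solution for a suitable matching mixture.

**The partition.** Let $T(x)=(x^Tm,q(x),\sigma^2(x))$. Divide the box $[-\eta^{-1/3},\eta^{-1/3}]^3$ into cubes of side at most $\eta$, and treat its complement as one further region. Partition the sample space by the label and by the region containing $T(x)$. There are $J\le C\eta^{-4}$ cells. Let $\pi_j$ be their masses, and let $\mathbb E_j$ denote conditional expectation in cell $j$ under $P$.

**The mixture satisfies Assumptions 1, with constants independent of $\zeta$.** Gaussian moment bounds within each cell and Jensen's inequality give, for $p\ge2$,
$$\|\xi^Tx\|_{P',p}\le C\sqrt p\,\|\xi^Tx\|_{P,p}\le Cp\|\xi\|.\tag{14}$$

Suppose that $\pi_j\ge e^{-2\sqrt d}$. Subgaussianity implies $\big\|\,\|x\|\,\big\|_{P,p}\le C(\sqrt d+\sqrt p)$. Hölder's inequality with $p=\sqrt d$ therefore gives
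$$\mathbb E_j\|x\|^2\le Cd,\qquad \|\mathbb E_jxx^T\|\le C\sqrt d.$$
Gaussian concentration in these cells, together with the total mass of the remaining ones, shows that
$$P'(\|x\|>C\sqrt d)\le(J+1)e^{-2\sqrt d}.$$

We now use the following consequence of [2, Theorem 1]. Suppose that $N\ge d$ independent vectors satisfy (14), and that all their norms are at most $C\sqrt d$ with probability at least $1-e^{-\sqrt d}$. Then the matrix they form has norm at most $C'\sqrt N$ with probability at least $1-2e^{-c\sqrt d}$.

Take $N=\max(n,d)$, with $n\ge n_0$. On the exceptional event, bound the operator norm by the Frobenius norm, which is $O(n)$. This gives the required moment bounds for the data matrix.

**The features are almost constant on cells.** Let $\bar T=\mathbb E_jT$ on cell $j$, and also on component $j$ of $P'$. Since $T\lesssim1$, the complement of the box has probability at most $C\eta^8$. Hence
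$$\|T-\bar T\|_{P,4}\le C\eta.$$

The coordinates of $T$ are polynomials of degree at most two, so $\bar T$ is also their componentwise mean under $P'$. For the linear coordinate, the fourth moment of the deviation under $P'$ is
$$3\sum_j\pi_j\operatorname{Var}_j(x^Tm)^2\le C\eta^4.$$
Each quadratic coordinate has variance at most $Cd\,\|\mathbb E_jxx^T\|^2/n^2$ in component $j$. Jensen's inequality gives $\pi_j\|\mathbb E_jxx^T\|^2\le K_4^4$. The mean squared deviation of such a coordinate is therefore at most $CJ/n$. Since $T\lesssim1$ under $P'$, interpolation between $L^2$ and $L^8$ gives, for $n\ge n_0$,
$$\|T-\bar T\|_{P',4}\le C\eta.$$

**Comparison of the equations.** Let $\gamma(s,q,y)$ be any of $\psi$, $\partial_s\psi$, $\psi^2$, $M-q\psi^2/2$ or $h$, and put
$$\Gamma(T,y)=\mathbb E_Z\,\gamma(T_1+\sqrt{T_3}\,Z,\,T_2,\,y).$$
Note that $\partial_{T_3}\Gamma=\frac12\mathbb E_Z\partial_s^2\gamma$. By Lemma 1(a), the gradient of $\Gamma$ in $T$ grows at most polynomially. Hence $\Gamma(T,y)-\Gamma(\bar T,y)$ has $L^2$ norm at most $C\eta$ under both $P$ and $P'$.

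By moment matching, the expectations of $\Gamma(\bar T,y)$, $\Gamma(\bar T,y)\,x$ and $\Gamma(\bar T,y)\,xx^T$ agree under $P$ and $P'$. The Cauchy–Schwarz inequality now shows that the right-hand sides of (3) differ by at most $C\eta$ between the two distributions. The same holds for the predicted optimal values and test errors.

Thus $\omega$ is a $C\eta$-solution for $P'$, and the law of $\tilde w$ depends only on $\omega$, $f$ and $n$. Applying Theorem 2 to both distributions gives the error $C(\eta+n^{-1/2})^{1/2}\le C\zeta$ for $n\ge n_0$. ∎
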